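# Exact Retrieval and Exponential Capacity in Hopfield-Fenchel-Young Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Santos, Niculae, McNamee and Martins showed that a Hopfield network whose Fenchel-Young loss has a margin recovers its patterns exactly in one step, and can do so for exponentially many patterns. Their capacity proof imports an asymptotic bound on spherical codes and a separation estimate for random points. We give a short self-contained proof in which an explicit contraction of a hemisphere onto a spherical cap, followed by counting, replaces both results. It uses no integrals, special functions or asymptotics. It also identifies the exact one-step retrieval radius on the sphere, which doubles the published noise tolerance for optimally placed patterns. The structured extension follows from one quadratic identity, under a weaker hypothesis than before.

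## 1 Introduction

An associative memory restores a stored pattern from a corrupted copy. The network of Hopfield (1982) holds at most linearly many random patterns in its dimension. Later energies raised this to polynomial and then exponential numbers (Krotov and Hopfield, 2016; Demircigil et al., 2017). The softmax network of Ramsauer et al. (2021) has continuous states and exponential capacity, but returns its patterns only approximately. Santos et al. (2024, 2025) proved that sparse transformations with a margin remove the error and keep the exponential capacity. This theorem, the central result of their theory of Hopfield-Fenchel-Young (HFY) networks, is our subject.

**Main contributions.** Most of the work behind the theorem lies in the results it cites. We give a proof that needs none of them.

- We obtain the three retrieval statements from one description of the **one-step basin**. On a sphere, it turns retrieval into a condition on the minimum distance (§3.1).
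- We obtain both capacity statements from one **contraction**, checked by the triangle inequality (§3.2–3.3).
- We obtain the **structured margin** of SparseMAP by expanding a square (§4).

**Previous proof.** The table compares our argument with that of Santos et al. (2025, Appendices B.4–B.7), the simplest we know in the literature.

| Statement | Published argument | This paper |
|---|---|---|
| Retrieval | Margin and Cauchy–Schwarz, item by item | The same ingredients, used once and without loss |
| Optimal patterns | Chabauty–Shannon–Wyner bound, resting on the cap integral and its asymptotics | Lemma 5 and greedy choice |
| Random patterns | Estimate of Brauchart et al., then rescaling and inversion of an arccosine | Lemma 5 and a union bound |
| Structured margin | Variational formula of Blondel et al., then optimization of a ratio | Identity (9) |

The counting steps are classical, and the inequality in Lemma 5 is folklore. Detailed credit is given in §5.

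**Notation.** The patterns $x_1,\dots,x_N\in\mathbb R^D$, with $D\ge2$, are the rows of $X$. We write $\triangle_N$ for the probability simplex, $e_1,\dots,e_N$ for its vertices, and $\|\cdot\|$ for the Euclidean norm. Throughout, $\beta>0$ and $\epsilon\ge0$.

**Table of Contents.** §2 Background; §3 Sparse Hopfield Networks; §4 Structured Hopfield Networks; §5 Related Work; §6 Conclusions. Proofs are in Appendix A.

## 2 Background

### 2.1 Energies and Update Rules

Let $\Omega$ be a continuous convex function on a polytope $C$, and put

$$\Omega^*(\theta)=\max_{y\in C}\ \theta^\top y-\Omega(y).$$

The Fenchel-Young loss $L_\Omega(\theta,y)=\Omega(y)+\Omega^*(\theta)-\theta^\top y$ vanishes exactly when $y$ attains this maximum. When the maximizer is unique we call it $\hat y_\Omega(\theta)$. At such a point $\Omega^*$ is differentiable, with gradient $\hat y_\Omega(\theta)$ (Rockafellar, 1970, Theorems 23.5 and 25.1).

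The HFY energy and its update map are

$$E(q)=\tfrac12\|q\|^2-\beta^{-1}\Omega^*(\beta Xq)+\text{const},\qquad T(q)=X^\top\hat y_\Omega(\beta Xq).$$

Since $\nabla E(q)=q-T(q)$, the stationary points of $E$ are the fixed points of $T$.

**Definition 1 (Storage with a radius).** A point $x$ is *stored with radius $\epsilon$* if $T(q)=x$ whenever $\|q-x\|\le\epsilon$.

The case $q=x$ is included, so every such query reaches $x$ in one step and stays there.

### 2.2 Margins and the Main Theorem

Until §4, $C=\triangle_N$ and $\Omega$ is strictly convex, so the maximizer is always unique.

**Definition 2 (Margin).** The loss $L_\Omega$ has *margin* $m$ if, for all $\theta$ and $i$,

$$\hat y_\Omega(\theta)=e_i\iff\theta_i-\theta_j\ge m\quad\text{for all }j\ne i.\tag{1}$$

The standard examples are the Tsallis negentropy $(\|y\|_\alpha^\alpha-1)/(\alpha(\alpha-1))$ and the norm negentropy $\|y\|_\gamma-1$, with $\alpha,\gamma>1$ (Blondel et al., 2020). Their gradients at $e_i$ equal $me_i$, with $m=1/(\alpha-1)$ and $m=1$ respectively. For them, (1) is just the first-order optimality condition $(\theta-me_i)^\top(e_i-e_j)\ge0$.

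We fix $m$ and write

$$\tau=m/\beta,\qquad\Delta_i=\min_{j\ne i}x_i^\top(x_i-x_j).$$

**Theorem 3 (Exact retrieval and capacity; Santos et al., 2025, §4.5).** *Let $L_\Omega$ have margin $m$. In items 1–3, let $x_i$ lie outside the convex hull of the other patterns.*

1. *$x_i$ is a stationary point of $E$ if and only if $\Delta_i\ge\tau$.*
2. *If $q^\top(x_i-x_j)\ge\tau$ for all $j\ne i$, then $T(q)=x_i$. Under the condition of item 1, all later iterates equal $x_i$.*
3. *If all patterns have norm at most $M$ and $\Delta_i\ge\tau+2M\epsilon$, then $x_i$ is stored with radius $\epsilon$.*
4. *Suppose $M^2>2\tau$ and $\epsilon\le\frac M4-\frac\tau{2M}$. Then at least $\sqrt3\,(2/\sqrt3)^D$ distinct patterns can be placed on the sphere of radius $M$ so that all are stored with radius $\epsilon$.*
5. *Suppose $\zeta>1$, $0<p<1$ and $\epsilon\le\frac M2\big(1-\cos\frac1\zeta\big)-\frac\tau{2M}$. Draw $N\le2\sqrt p\,\zeta^{(D-1)/2}$ patterns independently and uniformly from that sphere. With probability at least $1-p$, all are stored with radius $\epsilon$.*

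The source states the counts in items 4 and 5 as $\mathcal O((2/\sqrt3)^D)$ and $\mathcal O(\sqrt p\,\zeta^{(D-1)/2})$, meaning that these orders are achievable. We have supplied explicit constants. The estimates cited in its proof also carry polynomial factors in $D$. These are not part of its statement, but Appendix B recovers them too.

## 3 Sparse Hopfield Networks

### 3.1 One-step basins and exact retrieval

We begin by determining all queries that one update sends to a given pattern.

**Proposition 4 (One-step basin).** *Let $L_\Omega$ have margin $m$, and let $x_i$ lie outside the convex hull of the other patterns. Then*

$$T(q)=x_i\iff q^\top(x_i-x_j)\ge\tau\quad\text{for all }j\ne i.\tag{2}$$

*Consequently, $x_i$ is stored with radius $\epsilon$ if and only if*

$$x_i^\top(x_i-x_j)\ge\tau+\epsilon\|x_i-x_j\|\quad\text{for all }j\ne i.\tag{3}$$

The proof is in Appendix A.1. Item 1 of Theorem 3 is (3) with $\epsilon=0$. Item 2 is (2) together with item 1. Item 3 follows from (3) and $\|x_i-x_j\|\le2M$.

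Now let the patterns be distinct points on the sphere of radius $M$. Then

$$x_i^\top(x_i-x_j)=\tfrac12\|x_i-x_j\|^2>0\qquad(j\ne i),$$

so no pattern is a convex combination of the others. Dividing (3) by $\|x_i-x_j\|$ gives

$$\text{all patterns are stored with radius }\epsilon\iff\epsilon\le\rho\Big(\min_{i\ne j}\|x_i-x_j\|\Big),\qquad\rho(d):=\frac d2-\frac\tau d,\tag{4}$$

because $\rho$ is increasing. It remains to find many points that are far apart.

### 3.2 Contracting a hemisphere onto a cap

The *cap of angle $\varphi$* about a point of a sphere consists of the points at angle at most $\varphi$ from it.

**Lemma 5 (Cap bound).** *For $0<\varphi\le\pi/2$, a cap of angle $\varphi$ occupies at most a fraction $\frac12\sin^{D-1}\varphi$ of a sphere in $\mathbb R^D$.*

With $s=\sin\varphi$ and $c=\cos\varphi$, the map

$$G(v,h)=\big(sv,\ \sqrt{c^2+s^2h^2}\big),\qquad(v,h)\in\mathbb R^{D-1}\times\mathbb R,\tag{5}$$

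sends the unit hemisphere onto the cap and multiplies distances by at most $s$. Appendix A.2 checks both facts.

### 3.3 Storage capacity

The next result, proved in Appendix A.3, treats optimal and random placement together.

**Proposition 6 (Capacity at every angle).** *Let $L_\Omega$ have margin $m$. For $0<\varphi\le\pi/2$, set*

$$d=2M\sin(\varphi/2),\qquad K=2/\sin^{D-1}\varphi,$$

*and suppose $0\le\epsilon\le\rho(d)$. On the sphere of radius $M$:*

1. *there are $\lceil K\rceil$ distinct patterns that are all stored with radius $\epsilon$;*
2. *$N$ independent uniform patterns are all stored with radius $\epsilon$ with probability at least $1-N^2/(2K)$.*

To deduce the rest of Theorem 3, note that $d^2=2M^2(1-\cos\varphi)$, and hence

$$\frac M2(1-\cos\varphi)-\frac\tau{2M}=\frac d{2M}\,\rho(d).\tag{6}$$

Since $d\le2M$, any $\epsilon\ge0$ bounded by the left side satisfies $\epsilon\le\rho(d)$.

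- For $\varphi=\pi/3$, the left side of (6) is $\frac M4-\frac\tau{2M}$, and $K=\sqrt3\,(2/\sqrt3)^D$. This is item 4.
- For $\varphi=1/\zeta$, the bound $\sin\varphi\le\varphi$ gives $K\ge2\zeta^{D-1}$, so $N^2/(2K)\le p$. This is item 5.

Theorem 3 follows. Identity (6) also shows that its noise bounds can be multiplied by $2M/d$. This factor is $2$ in item 4 and exceeds $2\zeta$ in item 5.

### 3.4 Extension to a normalization step

Suppose each update is followed by an idempotent map whose image contains the patterns, as in Santos et al. (2025, §4.6). Such a map fixes every pattern. Whenever $T(q)=x_i$, the modified update therefore also returns $x_i$, so the one-step guarantees and both capacity bounds carry over.

## 4 Structured Hopfield Networks

### 4.1 The SparseMAP margin

Let $\mathcal Y=\{y_1,y_2,\dots\}$ be a set of at least two binary vectors of the same length. Each splits as $y=[y_V;y_F]$ into a unary part and a possibly empty higher-order part. SparseMAP (Niculae et al., 2018) is the choice $C=\operatorname{conv}\mathcal Y$ and $\Omega(\mu)=\frac12\|\mu_V\|^2$. Its *structured margin* is the least $a\ge0$ such that, for all $\theta$ and all $y\in\mathcal Y$,

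$$\theta^\top(y-y_j)\ge\tfrac a2\|y-y_j\|^2\ \text{ for all }j\quad\Longrightarrow\quad L_\Omega(\theta,y)=0.\tag{7}$$

**Proposition 7 (Structured margin).** *Suppose $\|y_V\|$ is constant on $\mathcal Y$. If the premise of (7) holds with $a=1$, then $y$ is the unique maximizer, that is, $\hat y_\Omega(\theta)=y$. The structured margin is therefore at most $1$. It equals $1$ when the higher-order part is empty.*

The proof is in Appendix A.4. Santos et al. (2025, §5.3) also assume that $\|y_F\|$ is constant, which we do not need. Uniqueness requires an argument here because $\Omega$ need not be strictly convex.

### 4.2 Retrieval of pattern associations

Let $X$ have one row for each coordinate of $y$, with row norms at most $M$ and spectral norm $\sigma_{\max}(X)$. The objects to retrieve are now the associations $z_j=X^\top y_j$. Put

$$D_i=\max_j\|y_i-y_j\|,\qquad\tau_i=\frac{D_i^2}{2\beta},\qquad\Delta_i=\min_{j\ne i}z_i^\top(z_i-z_j).$$

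**Proposition 8 (Structured retrieval; Santos et al., 2025, §5.4).** *Under the hypothesis of Proposition 7:*

1. *If $\Delta_i\ge\tau_i$, then $z_i$ is a stationary point of $E$.*
2. *If $q^\top(z_i-z_j)\ge\tau_i$ for all $j\ne i$, then $T(q)=z_i$.*
3. *If $\Delta_i\ge\tau_i+\epsilon\min\{\sigma_{\max}(X)D_i,\ MD_i^2\}$, then $z_i$ is stored with radius $\epsilon$.*

The proof is in Appendix A.5. For example, if $\mathcal Y$ consists of the indicator vectors of $k$-subsets, then $D_i^2\le2k$, and $\Delta_i\ge k/\beta+2Mk\epsilon$ suffices.

## 5 Related Work

Hu et al. (2023) introduced sparse modern Hopfield networks and bounded their retrieval error. Exact retrieval, and the idea of deriving it from a margin, are due to Santos et al. (2024, 2025). Proposition 4 is their argument with $\|x_i-x_j\|$ left unestimated. The margins come from Blondel et al. (2020), whose Proposition 8 characterizes structured margins by a subgradient condition and a variational formula. Our identity (9) is the direct computation for a quadratic regularizer.

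Iatropoulos et al. (2022) observed that the zero-temperature softmax network on a sphere has Voronoi cells as basins. The regions (2) are those cells with their walls moved inward. Capacity was reduced to minimum angles by Ramsauer et al. (2021), and studied through spherical codes by Hu et al. (2024). Lucibello and Mézard (2024) computed exponential capacity thresholds for the softmax model by methods of statistical physics.

The greedy step in Proposition 6 is the covering argument of Chabauty (1953), Shannon (1959) and Wyner (1965). Jenssen et al. (2018) review it and improve it by a factor of order $D$. The union bound is the first-order form of the estimate in Brauchart et al. (2018, Proposition 3.5). These last two papers both evaluate caps through an integral normalized by Gamma functions.

Elementary cap bounds also have a history. Ball (1997, Lemma 2.2) encloses a spherical sector in a ball, which gives the bound $\sin^D\varphi$ for $\pi/4\le\varphi\le\pi/2$. That is enough for the order in item 4 of Theorem 3, but it fails at the small angles allowed in item 5. The version of Tkocz (2012) covers all acute angles, but its bound $e^{-D\cos^2\varphi/2}$ does not tend to zero with $\varphi$. The inequality of Lemma 5 itself follows from the monotonicity of surface area for nested convex bodies, by comparing a cap with the hemisphere on the same base. The explicit map (5) avoids that theorem. We have not seen this map used for the purpose, though Barg and Musin (2007) use a different stretching of caps to compare codes in a cap with codes in a hemisphere.

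## 6 Conclusions

A margin makes the one-step basin of a pattern an intersection of half-spaces. On a sphere, exact retrieval is then equivalent to a lower bound on pairwise distances, and one contraction gives exponential capacity for both optimal and random patterns. By (4), any further gain in one-step capacity on the sphere is exactly a gain in the size of spherical codes.

## Appendix A. Proofs of Main Text

### A.1 Proof of Proposition 4

Let $y=\hat y_\Omega(\beta Xq)$. By (1), the right side of (2) says that $y=e_i$, which gives $T(q)=x_i$. Conversely, suppose $T(q)=x_i$. If $y_i<1$, then $x_i=\sum_{j\ne i}\frac{y_j}{1-y_i}x_j$ is a convex combination of the other patterns. This is excluded, so $y=e_i$, and (2) is proved.

Condition (3) follows from (2) and the Cauchy–Schwarz inequality with its equality case:

$$\min_{\|q-x\|\le\epsilon}q^\top u=x^\top u-\epsilon\|u\|.\tag{8}$$

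∎

### A.2 Proof of Lemma 5

By symmetry and scaling, it suffices to treat the cap $\{(w,t):\|w\|^2+t^2=1,\ t\ge c\}$. Let $H=\{(v,h):\|v\|^2+h^2=1,\ h\ge0\}$.

On $H$ we have $\|G(v,h)\|^2=s^2+c^2=1$. Thus $G$ sends the point of $H$ above $v$ to the point of $H$ above $sv$. The cap is the part of $H$ above $\{\|w\|\le s\}$, so it equals $G(H)$.

The last coordinate of $G(v,h)$ is the length of the planar vector $(c,sh)$. By the triangle inequality, it changes by at most $s|h-h'|$ when $h$ is replaced by $h'$. Therefore

$$\|G(v,h)-G(v',h')\|\le s\,\|(v,h)-(v',h')\|.$$

A map that multiplies distances by at most $s$ multiplies $(D-1)$-dimensional area by at most $s^{D-1}$. This is immediate from the definition of area as Hausdorff measure, since the diameter of each covering set is multiplied by at most $s$. As $H$ is half of the sphere, the lemma follows. ∎

### A.3 Proof of Proposition 6

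By (4), it suffices that all pairwise distances be at least $d$. The points of the sphere within distance $d$ of a given point form a cap of angle $\varphi$. By Lemma 5, this cap occupies a fraction at most $1/K$.

Fewer than $K$ such caps cannot cover the sphere. We can therefore keep choosing a point outside the caps of the earlier ones until we have $\lceil K\rceil$ points. This proves item 1.

Among $N$ independent uniform points, each of the $\binom N2$ pairs is within distance $d$ with probability at most $1/K$. A union bound proves item 2. ∎

### A.4 Proof of Proposition 7

Let $f(\mu)=\theta^\top\mu-\frac12\|\mu_V\|^2$, and let $\mu=\sum_j\lambda_jy_j$ be a convex combination. Expanding the square around $y_V$ gives

$$f(y)-f(\mu)=\tfrac12\|y_V-\mu_V\|^2+\theta^\top(y-\mu)-y_V^\top(y_V-\mu_V).$$

The unary parts have equal norms, so $y_V^\top(y_V-y_{j,V})=\frac12\|y_V-y_{j,V}\|^2$. Hence

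$$f(y)-f(\mu)=\tfrac12\|y_V-\mu_V\|^2+\sum_j\lambda_j\Big[\theta^\top(y-y_j)-\tfrac12\|y_V-y_{j,V}\|^2\Big].\tag{9}$$

Under the premise of (7) with $a=1$, the $j$th bracket is at least $\frac12\|y_F-y_{j,F}\|^2$. So $f(y)\ge f(\mu)$. Equality forces $\mu_V=y_V$, and $y_{j,F}=y_F$ whenever $\lambda_j>0$. Together these give $\mu=y$.

Now suppose the higher-order part is empty, and let $0\le a<1$. The choice $\theta=ay$ satisfies the premise of (7) with equality. For $y_j\ne y$ and $\mu=(1-t)y+ty_j$, the right side of (9) equals $\frac t2(t+a-1)\|y-y_j\|^2$. This is negative for $0<t<1-a$, so $y$ is not a maximizer. The margin is therefore exactly $1$. ∎

### A.5 Proof of Proposition 8

Item 2 is Proposition 7 with $\theta=\beta Xq$ and $y=y_i$.

The vector $z_i-z_j=X^\top(y_i-y_j)$ has norm at most $\sigma_{\max}(X)D_i$. It is also a signed sum of at most $D_i^2$ rows of $X$, so its norm is at most $MD_i^2$. By (8), under the hypothesis of item 3, every $q$ within distance $\epsilon$ of $z_i$ satisfies the hypothesis of item 2. This proves item 3.

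Taking $\epsilon=0$ gives $T(z_i)=z_i$, with a unique maximizer. Thus $\nabla E(z_i)=0$, which is item 1. ∎

## Appendix B. Polynomial Prefactors

Nothing above depends on this appendix. It recovers, by the classical computation, the prefactors that appear inside the proof of Santos et al. (2025, Appendix B.5).

Let $n=D-1$. In polar coordinates, the fraction of the sphere occupied by a cap of angle $\varphi<\pi/2$ is

$$A(\varphi)=\kappa n\int_0^\varphi\sin^{n-1}t\,dt,\qquad\kappa=\frac{\Gamma(\frac{n+1}2)}{n\sqrt\pi\,\Gamma(\frac n2)}\le\frac1{\sqrt{2\pi n}}.$$

The last inequality follows from log-convexity, which gives $\Gamma(\frac{n+1}2)^2\le\Gamma(\frac n2)\Gamma(\frac n2+1)=\frac n2\Gamma(\frac n2)^2$. Using $1\le\cos t/\cos\varphi$ or $\sin t\le t$ in the integral yields, respectively,

$$A(\varphi)\le\frac{\kappa\sin^n\varphi}{\cos\varphi},\qquad A(\varphi)\le\kappa\varphi^n.$$

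Appendix A.3 applies verbatim to any positive $K\le1/A(\varphi)$. At $\varphi=\pi/3$, the first bound gives at least $\sqrt{3\pi(D-1)/8}\,(2/\sqrt3)^D$ patterns in item 4 of Theorem 3. At $\varphi=1/\zeta$, the second allows $N\le\sqrt{2p/\kappa}\,\zeta^{(D-1)/2}$ in item 5. Both hold with the larger radius $\rho(d)$.

## References

- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.
- A. Barg and O. R. Musin. Codes in spherical caps. *Advances in Mathematics of Communications*, 1, 2007. arXiv:math/0606734.
- M. Blondel, A. F. T. Martins, and V. Niculae. Learning with Fenchel-Young losses. *JMLR*, 21, 2020. arXiv:1901.02324.
- J. S. Brauchart, A. B. Reznikov, E. B. Saff, I. H. Sloan, Y. G. Wang, and R. S. Womersley. Random point sets on the sphere—hole radii, covering, and separation. *Experimental Mathematics*, 27, 2018. arXiv:1512.07470.
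- C. Chabauty. Résultats sur l'empilement de calottes égales sur une périsphère de $\mathbb R^n$ et correction à un travail antérieur. *C. R. Acad. Sci. Paris*, 236:1462–1464, 1953.
- M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet. On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, 168, 2017.
- J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS*, 79, 1982.
- J. Y.-C. Hu, D. Yang, D. Wu, C. Xu, B.-Y. Chen, and H. Liu. On sparse modern Hopfield model. *NeurIPS*, 2023. arXiv:2309.12673.
- J. Y.-C. Hu, D. Wu, and H. Liu. Provably optimal memory capacity for modern Hopfield models: Transformer-compatible dense associative memories as spherical codes. *NeurIPS*, 2024. arXiv:2410.23126.
- G. Iatropoulos, J. Brea, and W. Gerstner. Kernel memory networks: A unifying framework for memory modeling. *NeurIPS*, 2022. arXiv:2208.09416.
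- M. Jenssen, F. Joos, and W. Perkins. On kissing numbers and spherical codes in high dimensions. *Advances in Mathematics*, 335:307–321, 2018.
- D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.
- C. Lucibello and M. Mézard. The exponential capacity of dense associative memories. *Physical Review Letters*, 132, 2024. arXiv:2304.14964.
- V. Niculae, A. F. T. Martins, M. Blondel, and C. Cardie. SparseMAP: Differentiable sparse structured inference. *ICML*, 2018. arXiv:1802.04223.
- H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- S. Santos, V. Niculae, D. McNamee, and A. F. T. Martins. Sparse and structured Hopfield networks. *ICML*, 2024. arXiv:2402.13725.
- S. Santos, V. Niculae, D. McNamee, and A. F. T. Martins. Hopfield-Fenchel-Young networks: A unified framework for associative memory retrieval. *JMLR*, 26, 2025. arXiv:2411.08590.
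- C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell System Technical Journal*, 38:611–656, 1959.
- T. Tkocz. An upper bound for spherical caps. *American Mathematical Monthly*, 119, 2012.
- A. D. Wyner. Capabilities of bounded discrepancy decoding. *Bell System Technical Journal*, 44:1061–1122, 1965.
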